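# Minimax Long-Run Variance Estimation Under Nonstationarity When the Regressor Is Independent of the Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the long-run variance (LRV) of a regression score when the regressor and the error are independent, zero-mean, nonstationary processes. Each has summable fourth cumulants and autocovariances bounded by $(1+|k|)^{-(q+1)/2}$, $q>1$. When each autocovariance may break $m$ times in $T$ observations, we obtain three minimax rates for the mean-squared error (MSE). Estimators computed from the score alone, prewhitened or not, have rate $T^{-2q/(2q+1)}$ for every $m$. Unrestricted estimators have rate $T^{-1}(1+m^2/T)^{1/(2q+1)}$. Our main result concerns positive semi-definite estimators that are quadratic in the regressor and in the error. For $q>2$ their rate is $T^{-1}$ up to $m=T^{1/4}$, then $(m/T^2)^{4/7}$ up to $m=T^{3/5}$, and $T^{-4/5}$ thereafter. It is attained by averaging quadratic spectral estimators over time shifts between the regressor and the error. We also treat $1<q<2$ and gradual nonstationarity. All lower bounds hold for Gaussian data.

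## 1 Introduction

Standard errors in time series regressions rest on an estimate of the LRV of the score $V_t=x_te_t$. The heteroskedasticity and autocorrelation consistent (HAC) estimators of Newey and West (1987) and Andrews (1991) are positive semi-definite in every sample. This property limits the MSE of a kernel estimator to order $T^{-4/5}$, with the best constant given by the quadratic spectral (QS) kernel. Higher-order kernels converge faster but can produce negative estimates [see Parzen (1957) and Politis (2011)].

To handle time-varying autocovariances, Casini (2023) added a kernel that smooths over time. Casini and Perron (2024) combined this double kernel (DK-HAC) estimator with local prewhitening. They reported an MSE of order $T^{-16/25}$ for the QS kernel, and the minimax optimality of that kernel among positive semi-definite lag kernels when the autocovariances lie below an envelope. These comparisons are made within one family of estimators. They leave open whether smoothing over time can improve the rate of convergence, and whether other positive semi-definite constructions can beat the QS kernel.

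We answer both questions when the regressor is independent of the errors, as it is in their regression simulations. Their theory does not require this assumption. It excludes lagged dependent variables and heteroskedasticity driven by the realized regressor. It allows the variances and autocovariances of both series to change, possibly at the same dates.

Under independence and stationarity, the LRV is a sum of products of the two autocovariance functions [Bartlett (1935)]. Robinson (1998) showed that it can then be estimated without smoothing, and Hidalgo and Schafgans (2021) extended the idea to panels. Robinson's estimator multiplies full-sample autocovariances, so a single common break in the two variances makes it inconsistent. HAC estimators tolerate breaks but converge slowly. We determine what is attainable between these two cases.

The paper has three main results.

1. No estimator computed from the score alone can beat the stationary nonparametric rate. Time smoothing, prewhitening and data-dependent bandwidths do not change this.
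2. Smoothing over time the autocovariances of the two *factors* can improve the rate polynomially. We give the minimax rate over all estimators. It is parametric if and only if the number of breaks is $O(T^{1/2})$.
3. We give the minimax rate over all nonnegative estimators that are quadratic in each factor. Suppose the envelope of the score's autocovariances has a finite second moment. Then this rate is parametric if and only if there are $O(T^{1/4})$ breaks. The ordinary QS estimator is rate-optimal in this class if and only if the number of breaks is at least of order $T^{3/5}$.

To our knowledge, the rates in the second and third results and the estimators attaining them are new. The rate in the first is the classical one for spectral estimation [Samarov (1977)]. What we add is that it survives the restriction to products of independent Gaussian series. In related work, Giraitis, Li and Phillips (2024) studied correlation tests for heterogeneous uncorrelated series. Jirak and Wu (2026) gave lower bounds, valid for every choice of denominator, on the normal approximation error of studentized means.

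The first two lower bounds use the mixture method familiar from quadratic functional estimation [cf. Bickel and Ritov (1988)]. The third follows Korovkin's (1960) principle that a positive operator which nearly preserves a few test functions must nearly preserve many others. We quantify it with the contraction property of noncommutative Dirichlet forms [cf. Davies and Lindsay (1992)]. The result is akin to Wigner's (1971) theorem that a positive phase-space distribution cannot have both marginals correct. We prove the versions of these ideas that we need.

Section 2 describes the model and the estimators. Section 3 gives the upper bounds and Section 4 the minimax results. Section 5 concludes. The proofs are in the Appendix.

## 2 The Statistical Setting

Let $y_t=\beta_0x_t+e_t$ for $t=1,\dots,T$, with $x_t$ scalar. Write $x$ and $e$ for the two $T$-vectors and $\Sigma_x,\Sigma_e$ for their covariance matrices. For symmetric matrices let $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$. When $x$ and $e$ are independent with mean zero, the estimand is
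$$
J_T=T^{-1}\operatorname{Var}\Big(\sum_{t=1}^TV_t\Big)=T^{-1}\langle\Sigma_x,\Sigma_e\rangle .
$$

Fix $q>1$. Put $\gamma_k=(1+|k|)^{-(q+1)/2}$ and $\bar\gamma=\sum_{k\in\mathbb Z}\gamma_k<\infty$. We consider symmetric $T\times T$ matrices that satisfy the envelope condition
$$
|A_{t,t-k}|\le\gamma_k\qquad\text{for all }t,k. \tag{2.1}
$$
Throughout, $\mathbf A$ denotes either of the following sets of such matrices.

**(B) Breaks.** For an integer $1\le m\le T$, each sequence $t\mapsto A_{t,t-k}$ has at most $m$ jumps. Their dates and spacing are unrestricted. In this case we set $\alpha=1$ and $\delta=m/T$.

**(G) General time variation.** For some $\alpha\in(0,1]$ and $\delta\in[T^{-\alpha},1]$,
$$
\sum_{t=k+1}^{T-h}(A_{t+h,t+h-k}-A_{t,t-k})^2\le4T\delta h^\alpha\gamma_k^2\qquad(k\ge0,\ h\ge1). \tag{2.2}
$$

Matrices in case (B) satisfy (2.2), because a jump affects at most $h$ terms of the sum. Condition (2.2) also holds with $\alpha=1$ and $\delta=m/T$ if the $k$th diagonal has total variation at most $2m\gamma_k$. This covers piecewise Lipschitz autocovariances. Hölder variation of order $\tau\le1/2$ in rescaled time corresponds to $\alpha=2\tau$ and $\delta=T^{-2\tau}$. When $\delta=1$, only (2.1) is imposed.

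**Assumption 2.1.** (i) $x$ and $e$ are independent and have mean zero. (ii) $\Sigma_x,\Sigma_e\in\mathbf A$. (iii) For $z=x$ and $z=e$, $\max_t\sum_{s,u,v}|\operatorname{cum}(z_t,z_s,z_u,z_v)|\le\kappa_0$.

Let $\mathbf P$ be the set of laws satisfying Assumption 2.1. The autocovariances of $V_t$ then lie below $(1+|k|)^{-q-1}$. This envelope has a finite second moment, the usual condition for the QS kernel, exactly when $q>2$.

### 2.1 Shifted Double Kernel Estimators

We first treat $e$ as observed, and set $x_t=e_t=0$ outside the sample. Given even lag weights $K_k\in[-1,1]$ and integers $n_k=n_{-k}\ge1$, define
$$
\widetilde J=\frac1T\sum_{|k|<T}\frac{K_k}{2n_k-1}\sum_{|h|<n_k}\sum_tx_tx_{t-k}\,e_{t+h}e_{t+h-k}. \tag{2.3}
$$
With $n_k=1$ this is a HAC estimator. DK-HAC estimators also use only products with $h=0$. A product with $h\ne0$ has almost the same mean when the second moments change slowly, so averaging over $h$ reduces the variance at little cost in bias.

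We use two versions of (2.3). The first, $\widetilde J_{\rm lag}$, keeps all lags and widens the time window as the lag grows:
$$
K_k=1,\qquad n_k=\max\{1,\lceil(|k|/L)^\lambda\rceil\},\qquad\text{with }\lambda\in(1,q)\text{ fixed}.
$$
The second takes $n_k=n$ and $K_k=K^{\rm QS}(k/M)$, where $K^{\rm QS}$ is the QS kernel:
$$
\widetilde J_+=\frac1{2n-1}\sum_{|h|<n}\ \frac1T\sum_{s,t}K^{\rm QS}\Big(\frac{s-t}M\Big)(x_se_{s+h})(x_te_{t+h}). \tag{2.4}
$$
This is an average of QS estimators applied to the series $\{x_te_{t+h}\}$, so it is nonnegative. With a vector regressor, the same formula with outer products gives a positive semi-definite matrix.

### 2.2 Bandwidths

Let $r=\min(q,2)$ and define
$$
\epsilon_T^2=\max\Big\{T^{-1},\ \min\Big[T^{-\frac{2r}{2r+1}},\ \big(\delta^{1/\alpha}/T\big)^{\frac{2}{2+1/r+1/\alpha}}\Big]\Big\}. \tag{2.5}
$$
Equivalently, $\epsilon_T$ is the smallest $\epsilon>0$ such that
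$$
T\epsilon^2\ge\max\{1,\psi(\epsilon)\},\qquad\text{where }\psi(\epsilon)=\epsilon^{-1/r}\min\{1,(\delta/\epsilon)^{1/\alpha}\}. \tag{2.6}
$$
We set
$$
L=(1+T\delta^2)^{1/(2q+1)},\qquad M=\epsilon_T^{-1/r},\qquad n=\lceil(\epsilon_T/\delta)^{1/\alpha}\rceil. \tag{2.7}
$$

Below, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $q,\alpha,\kappa_0$ and $\lambda$. All bounds hold for $T$ sufficiently large, uniformly in $\delta$ and $m$.

## 3 Large-Sample Results

**Theorem 3.1.** *Let the bandwidths be given by (2.7).*

*(i)* $\sup_{\mathbf P}\mathbb E(\widetilde J_{\rm lag}-J_T)^2\le CT^{-1}(1+T\delta^2)^{1/(2q+1)}$.

*(ii) If $q\ne2$, then* $\sup_{\mathbf P}\mathbb E(\widetilde J_+-J_T)^2\le C\epsilon_T^2$.

*(iii) Consider a sequence of laws in $\mathbf P$ along which $\sqrt T(\widehat\beta-\beta_0)=O_{\mathbb P}(1)$. Let $\widehat J$ be either estimator computed from $\widehat x_t=x_t-\bar x$ and $\widehat e_t=y_t-\bar y-\widehat\beta\widehat x_t$. Then $(\widehat J-J_T)^2$ is $O_{\mathbb P}$ of the corresponding bound in (i) or (ii). The same holds without demeaning.*

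Part (iii) allows the regression to have an intercept and the regressor to have an unknown constant mean.

In the parametric range, the number of breaks need not be known. By (A.3) below, $\widetilde J_{\rm lag}$ with $L=1$ has MSE $O(T^{-1})$ for all $m\le T^{1/2}$. If $q>2$, then $\widetilde J_+$ with $M=n=\lceil T^{1/4}\rceil$ has MSE $O(T^{-1})$ for all $m\le T^{1/4}$.

## 4 Minimax MSE Bounds

For a class $\mathcal J$ of estimators let
$$
R(\mathcal J)=\inf_{\widetilde J\in\mathcal J}\ \sup_{\mathbf P}\ \mathbb E(\widetilde J-J_T)^2 .
$$
The estimators may use $\beta_0$ and the parameters of $\mathbf P$. Every lower bound in this section remains valid when $\mathbf P$ is restricted to its Gaussian members.

### 4.1 Estimators Based on the Score

Let $\mathcal J_V$ consist of all measurable functions of $(x_t^2,\,x_te_t,\,e_t^2)_{t\le T}$. In the model of Section 2, which has no intercept, these variables determine the least-squares estimate and $\widehat V_t=x_t(y_t-\widehat\beta x_t)$. Hence $\mathcal J_V$ contains the HAC and DK-HAC estimators based on $\widehat V_t$, with any prewhitening and any bandwidths computed from that series.

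**Theorem 4.1.** *We have $R(\mathcal J_V)\asymp T^{-2q/(2q+1)}$. The lower bound already holds over the stationary members of $\mathbf P$.*

### 4.2 Unrestricted Estimators

Let $\mathcal J_{\rm all}$ consist of all measurable functions of $(x,e)$.

**Theorem 4.2.** *We have $R(\mathcal J_{\rm all})\asymp T^{-1}(1+T\delta^2)^{1/(2q+1)}$.*

With a fixed number of breaks, reducing the data to the score therefore costs a factor $T^{1/(2q+1)}$ in MSE. The reduction leaves the rate unchanged only when $\delta$ is bounded away from zero.

### 4.3 Positive Semi-Definite Estimators

Let $\mathcal J_+$ consist of all forms
$$
\sum_{s,t,u,v}w_{stuv}\,x_sx_te_ue_v
$$
that have nonrandom coefficients and are nonnegative for every $(x,e)$. We assume no kernel structure, no time invariance and no representation as a sum of squares. With nonrandom tuning parameters, the class contains the Newey–West, QS, orthonormal series and positive semi-definite DK-HAC estimators. It also contains (2.4) and Robinson's estimator, which equals $T^{-2}\sum_h(\sum_tx_te_{t+h})^2$.

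**Theorem 4.3.** *If $q\ne2$, then $R(\mathcal J_+)\asymp\epsilon_T^2$, with $\epsilon_T$ given by (2.5).*

For $q>2$ the proof of the lower bound uses only 2-dependent Gaussian processes. Faster decay of the autocovariances therefore cannot improve the rate. Table 1 collects the results for breaks.

**Table 1.** Order of the minimax MSE in case (B) with $q>2$.

| Number of breaks | Score-based | Positive semi-definite | Unrestricted |
|---|---|---|---|
| $1\le m\le T^{1/4}$ | $T^{-2q/(2q+1)}$ | $T^{-1}$ | $T^{-1}$ |
| $T^{1/4}\le m\le T^{1/2}$ | $T^{-2q/(2q+1)}$ | $(m/T^2)^{4/7}$ | $T^{-1}$ |
| $T^{1/2}\le m\le T^{3/5}$ | $T^{-2q/(2q+1)}$ | $(m/T^2)^{4/7}$ | $T^{-1}(m^2/T)^{1/(2q+1)}$ |
| $T^{3/5}\le m\le T$ | $T^{-2q/(2q+1)}$ | $T^{-4/5}$ | $T^{-1}(m^2/T)^{1/(2q+1)}$ |

For gradual change, take case (G) with $\alpha=2\tau$, $\delta=T^{-2\tau}$ and $q>2$. The unrestricted rate is parametric if and only if $\tau\ge1/4$. The rate over $\mathcal J_+$ is $T^{-1}$ for $\tau\ge1/3$, is $T^{-8\tau/(5\tau+1)}$ for $1/5\le\tau\le1/3$, and is $T^{-4/5}$ for $\tau\le1/5$.

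The idea behind Theorem 4.3 is as follows. To have bias at most $\epsilon$ under serial correlation, a nonnegative estimator must retain about $M=\epsilon^{-1/r}$ lags. To have bias at most $\epsilon$ under heteroskedasticity, it must resolve time intervals of length about $n=\lceil(\epsilon/\delta)^{1/\alpha}\rceil$ at lag zero. Nonnegativity then forces that same time resolution on a fixed fraction of the $M$ lags, which produces a variance of order $M/(nT)$. The estimator $\widetilde J_{\rm lag}$ avoids this cost by using a coarser resolution at long lags.

As with the classical $T^{-4/5}$ bound, Theorem 4.3 does not apply to nonpolynomial corrections. In particular, $\max(\widetilde J_{\rm lag},0)$ attains the unrestricted rate.

## 5 Conclusions

When the regressor is independent of the errors, smoothing over time improves the minimax rate if it is applied to the two factors. It cannot do so if it is applied to their product. A positive semi-definite estimator of this kind is $\sqrt T$-consistent when $q>2$ and there are $O(T^{1/4})$ breaks, and the lower bounds show how the gain disappears as nonstationarity increases. Our results concern rates. We have not addressed sharp constants, the case $q=2$ of Theorem 4.3, data-dependent bandwidths or finite-sample performance.

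## Appendix

### A.1 Preliminaries

Every estimator that is a quadratic form in each of $x$ and $e$ can be written as
$$
J^\Phi=T^{-1}\langle xx',\Phi(ee')\rangle ,
$$
where $\Phi$ is a linear map on symmetric matrices. Write $\Phi^*$ for its adjoint and $\|\Phi\|_{\rm HS}$ for its Hilbert–Schmidt norm. Condition (2.1) implies $\|A\|_{\rm op}\le\bar\gamma$. Let $P_0\in\mathbf P$ be the law under which all $x_t$ and $e_t$ are independent standard normal variables. Under $P_0$ we have $J_T=1$.

**Lemma A.1.** *Under Assumption 2.1, $\mathbb EJ^\Phi=T^{-1}\langle\Sigma_x,\Phi\Sigma_e\rangle$ and*
$$
T^2\operatorname{Var}(J^\Phi)\le C\big(\|\Phi\Sigma_e\|^2+\|\Phi^*\Sigma_x\|^2+\|\Phi\|_{\rm HS}^2\big).
$$
*Under $P_0$, $T^2\operatorname{Var}(J^\Phi)\ge4\|\Phi\|_{\rm HS}^2$.*

*Proof.* For $z\in\{x,e\}$ and symmetric $A$,
$$
\operatorname{Var}(z'Az)=2\operatorname{tr}(A\Sigma_zA\Sigma_z)+\sum_{s,t,u,v} A_{st}A_{uv}\operatorname{cum}(z_s,z_t,z_u,z_v)\le(2\bar\gamma^2+\kappa_0)\|A\|^2. \tag{A.1}
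$$
Here we used that the cumulant array, viewed as a symmetric matrix indexed by pairs, has absolute row sums at most $\kappa_0$.

Put $X=xx'-\Sigma_x$ and $Y=ee'-\Sigma_e$. By (A.1), their covariance operators $\mathcal C_x$ and $\mathcal C_e$ have norm at most $C$. Under $P_0$ both equal twice the identity. Now
$$
T(J^\Phi-\mathbb EJ^\Phi)=\langle X,\Phi\Sigma_e\rangle+\langle\Phi^*\Sigma_x,Y\rangle+\langle X,\Phi Y\rangle .
$$
The three terms are uncorrelated by independence, and the last has variance $\operatorname{tr}(\mathcal C_x\Phi\mathcal C_e\Phi^*)$. Both bounds follow. $\square$

**Lemma A.2.** *Consider a prior on members of $\mathbf P$ with $|J_T-1|\ge\Delta$. Suppose that the laws of $\widetilde J$ under $P_0$ and under the resulting mixture are within total variation distance $1/2$. Then the maximal MSE of $\widetilde J$ is at least $\Delta^2/16$. In particular, every estimator has maximal MSE at least $c/T$.*

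*Proof.* Either the event $\{|\widetilde J-1|\ge\Delta/2\}$ has probability at least $1/4$ under $P_0$, or its complement has probability at least $1/4$ under the mixture. This gives the first claim. For the second, change the variance of $e_t$ under $P_0$ to $1-T^{-1/2}/2$. The Kullback–Leibler divergence from $P_0$ is at most $1/8$, and Pinsker's inequality applies. $\square$

We also use Mehler's kernel on $\mathbb R^2$,
$$
\mathcal M_\rho(z,u)=\frac1{1-\rho^2}\exp\Big\{\frac{2\rho\,z\cdot u-\rho^2(|z|^2+|u|^2)}{2(1-\rho^2)}\Big\}.
$$
As a function of $z$, it is the density of $N(\rho u,(1-\rho^2)I_2)$ relative to $N(0,I_2)$. Let $Z,U,\widetilde U$ be $N(0,I_2)$, with $(U,\widetilde U)$ jointly normal with cross-covariance $\varrho I_2$. Gaussian integration gives
$$
\mathbb E[\mathcal M_\rho(Z,u)\mathcal M_\rho(Z,\tilde u)]=\mathcal M_{\rho^2}(u,\tilde u),\qquad\mathbb E\mathcal M_\rho(U,\widetilde U)=(1-\rho\varrho)^{-2}. \tag{A.2}
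$$

### A.2 Proof of Theorem 3.1

The estimator (2.3) equals $J^\Phi$, where
$$
(\Phi B)_{t,t-k}=\frac{K_k}{2n_k-1}\sum_{|h|<n_k}B_{t+h,t+h-k}
$$
and $B$ is extended by zero. This map is self-adjoint, is a contraction for $\|\cdot\|$, and preserves (2.1). Moreover $\|\Phi\|_{\rm HS}^2\le T\nu$, where $\nu=\sum_{|k|<T}K_k^2/n_k$. By Lemma A.1, the variance is at most $C(1+\nu)/T$.

For the bias, fix $k$. Let $u_t=(\Sigma_x)_{t,t-k}$ and $v_t=(\Sigma_e)_{t,t-k}$, extended by zero to all $t\in\mathbb Z$. The extension adds at most $2\min(h,T)\gamma_k^2\le2T\delta h^\alpha\gamma_k^2$ to the sum in (2.2). By the Cauchy–Schwarz inequality,
$$
\Big|\sum_tu_tv_t-\frac12\sum_tu_t(v_{t+h}+v_{t-h})\Big|=\frac12\Big|\sum_t(u_{t+h}-u_t)(v_{t+h}-v_t)\Big|\le3T\delta h^\alpha\gamma_k^2 .
$$
Since the weights are symmetric in $h$, we obtain
$$
\mathbb E(\widetilde J-J_T)^2\le\Big(\sum_k\gamma_k^2\big\{|1-K_k|+3\delta(n_k-1)^\alpha\big\}\Big)^2+\frac{C(1+\nu)}T. \tag{A.3}
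$$

*Part (i).* Since $\lambda>1$, we have $\nu\le CL$. Since $\lambda\alpha<q$, the sum in (A.3) is at most
$$
C\delta\sum_{k>L}k^{-q-1}(k/L)^{\lambda\alpha}\le C\delta L^{-q}.
$$
The claim follows because $\delta^2L^{-2q}\le L/T$.

*Part (ii).* The QS kernel satisfies $|1-K^{\rm QS}(u)|\le C\min(1,u^2)$ and $|K^{\rm QS}(u)|\le\min(1,Cu^{-2})$. For $q\ne2$, the sum in (A.3) is therefore at most $C\{M^{-r}+\delta(n-1)^\alpha\}\le C\epsilon_T$. Also $\nu\le CM/n\le C\psi(\epsilon_T)$. The claim follows from (2.6).

*Part (iii).* Let $\rho_T^2=(1+\nu)/T$. It suffices to show that $\widehat J-\widetilde J=O_{\mathbb P}(\rho_T)$. Put $D=\widehat x\widehat x'-xx'$ and $W=\Phi(\widehat x\widehat x')$. Since $\bar x=O_{\mathbb P}(T^{-1/2})$, we have $\|D\|=O_{\mathbb P}(T^{1/2})$. By (A.1), $\mathbb E\|\Phi(xx')\|^2\le CT(1+\nu)$. Hence $\|W\|=O_{\mathbb P}(T\rho_T)$.

Write $\widehat e=e-d$, where $d=\bar e\mathbf 1+(\widehat\beta-\beta_0)\widehat x$ and $|d|=O_{\mathbb P}(1)$. Then
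$$
T(\widehat J-\widetilde J)=e'\Phi(D)e-2d'We+d'Wd .
$$
The last term is $O_{\mathbb P}(T\rho_T)$. Given $x$, the variables $\mathbf 1'We$ and $\widehat x'We$ have mean zero and variance $O_{\mathbb P}(T^3\rho_T^2)$. So the middle term is also $O_{\mathbb P}(T\rho_T)$.

Given $x$, the first term has variance at most $C\|D\|^2$ and mean $\langle D,\Phi\Sigma_e\rangle$. Because $D$ has rank at most two, this mean is bounded by $\sqrt2\,\bar\gamma\|D\|$. The first term is thus $O_{\mathbb P}(T^{1/2})=O_{\mathbb P}(T\rho_T)$. Without demeaning, the same argument applies with $\bar x$ and $\bar e$ replaced by zero. $\square$

### A.3 Proof of Theorem 4.1

For the upper bound, apply (A.3) with $n_k=1$ and $K_k=\mathbf 1\{|k|\le T^{1/(2q+1)}\}$.

For the lower bound, let $\ell=\lceil T^{1/(2q+1)}\rceil$ and $\theta=\eta\gamma_\ell$, where $\eta$ is a small constant. Note that $\ell\theta\le\eta$. With all $\zeta_t$ and $\varepsilon_t$ independent $N(0,I_2)$, define
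$$
z_t=(x_t,e_t)'=\sqrt\theta\,U_t+\sqrt{1-\theta}\,\varepsilon_t,\qquad U_t=\ell^{-1/2}\sum_{j=0}^{\ell-1}\zeta_{t-j}.
$$
The two coordinates are independent stationary processes with unit variance and autocovariances $\theta(1-|k|/\ell)_+$ for $k\ne0$. This law belongs to $\mathbf P$ and has $J_T-1\ge c\ell\theta^2$.

Multiply each $z_t$ by an independent random sign. This changes neither $P_0$ nor the value of any estimator in $\mathcal J_V$. After randomization, the density relative to $P_0$ is
$$
\mathbb E_U\prod_t\tfrac12\{\mathcal M_{\sqrt\theta}(z_t,U_t)+\mathcal M_{\sqrt\theta}(z_t,-U_t)\}.
$$
Let $\widetilde U$ be an independent copy of $U$. By (A.2), the chi-square divergence from $P_0$ satisfies $1+\chi^2=\mathbb E\prod_t\exp(Y_t)$, where
$$
\exp(Y_t)=\frac1{1-\theta^2}\exp\Big\{-\frac{\theta^2R_t}{2(1-\theta^2)}\Big\}\cosh\frac{\theta\,U_t\cdot\widetilde U_t}{1-\theta^2},\qquad R_t=|U_t|^2+|\widetilde U_t|^2 .
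$$
Within each residue class modulo $\ell$, the $Y_t$ are i.i.d. Hölder's inequality across the classes gives
$$
1+\chi^2\le\{\mathbb E\exp(\ell Y_1)\}^{T/\ell}.
$$

By (A.2), $\mathbb E\exp(Y_1)=1$, so $\mathbb EY_1\le0$. Since $0\le\log\cosh y\le\min(y^2,|y|)$, we have both $|Y_1|\le C\theta^2(1+R_1^2)$ and $|Y_1|\le C\theta(1+R_1)$. The variable $R_1$ is chi-square with four degrees of freedom. For small $\eta$ it follows that
$$
\mathbb E\exp(\ell Y_1)\le1+\ell^2\,\mathbb E\big[Y_1^2\exp(\ell|Y_1|)\big]\le1+C\ell^2\theta^4 .
$$
Therefore $1+\chi^2\le\exp(CT\ell\theta^4)\le\exp(C\eta^4)\le2$ for small $\eta$, and the total variation distance is at most $1/2$. Lemma A.2 gives a lower bound of order $\ell^2\theta^4\asymp T^{-2q/(2q+1)}$. $\square$

### A.4 Proof of Theorem 4.2

The upper bound is Theorem 3.1(i). For the lower bound, Lemma A.2 allows us to assume $T\delta^2\ge1$. Put
$$
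\ell=\lceil(T\delta^2)^{1/(2q+1)}\rceil,\qquad\theta=\gamma_{2\ell},\qquad v=\ell\theta^2,\qquad p=\delta/2 .
$$
Then $v\le\theta\le1/2$. Let $\mathcal T$ be the set of even dates in $(2\ell,T]$. For large $T$ we have $T/4\le|\mathcal T|\le T/2$.

*The prior.* Declare each $t\in\mathcal T$ active with probability $p$, independently, and draw independent signs $\xi_{tj}$. Let $\varepsilon_t$ be i.i.d. $N(0,I_2)$. Set $z_t=(x_t,e_t)'=\varepsilon_t$ at all dates that are not active. At active dates set
$$
z_t=\theta\sum_{j=1}^\ell\xi_{tj}\varepsilon_{t-2j+1}+\sqrt{1-v}\,\varepsilon_t .
$$
Given the draw, $x$ and $e$ are independent Gaussian vectors with a common covariance matrix $\Sigma$ that has unit diagonal. For $s<t$, the entry $\Sigma_{ts}$ vanishes unless $t$ is active and $t-s<2\ell$. It is always bounded by $\theta$ in absolute value. So (2.1) holds.

Let $N$ be the number of active dates. Since $T\delta\ge\sqrt T$, Chebyshev's inequality shows that the event
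$$
\Omega=\{T\delta/16\le N\le T\delta/2\}
$$
has probability at least $3/4$ for large $T$. On $\Omega$, each off-diagonal of $\Sigma$ has at most $T\delta/2$ nonzero entries. It therefore has at most $T\delta$ jumps and satisfies (2.2). Hence $\Sigma\in\mathbf A$ in both cases, and
$$
J_T=\|\Sigma\|^2/T\ge1+2Nv/T\ge1+\delta v/8 .
$$

*The divergence.* Consider the mixture before conditioning on $\Omega$. The observations at dates outside $\mathcal T$ have the same law as under $P_0$. Given them, the $z_t$ with $t\in\mathcal T$ are independent. Their densities relative to $N(0,I_2)$ are
$$
1-p+p\,\mathbb E_\xi\mathcal M_{\sqrt v}(z_t,U_\xi),\qquad U_\xi=\ell^{-1/2}\sum_{j=1}^\ell\xi_jz_{t-2j+1}.
$$
Let $\varrho=\ell^{-1}\sum_j\xi_j\tilde\xi_j$ for two independent sign vectors. By (A.2), the expected conditional chi-square divergence at one date is
$$
p^2\{\mathbb E(1-v\varrho)^{-2}-1\}\le8p^2v^2/\ell .
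$$
Here we used $(1-y)^{-2}\le1+2y+8y^2$ for $|y|\le1/2$, together with $\mathbb E\varrho=0$ and $\mathbb E\varrho^2=1/\ell$.

The Kullback–Leibler divergence is bounded by the chi-square divergence. By the chain rule, its total is at most
$$
8|\mathcal T|p^2v^2/\ell\le T\delta^2\ell\theta^4\le1/16 .
$$
The total variation distance from $P_0$ is thus below $1/4$. Conditioning the prior on $\Omega$ adds at most $1/4$. Lemma A.2 gives a lower bound of order $\delta^2v^2\asymp\delta^2\ell^{-2q}\asymp\ell/T$. $\square$

### A.5 Proof of Theorem 4.3

The upper bound is Theorem 3.1(ii). For the lower bound, fix $J^\Phi\in\mathcal J_+$ and write $Q(x,e)=\langle xx',\Phi(ee')\rangle\ge0$. Nonnegativity implies that $\Phi I$ and $\Phi^*I$ are positive semi-definite. For symmetric $H$ define
$$
\mathcal E(H)=T^{-1}\{\langle H^2,\Phi I\rangle+\langle H^2,\Phi^*I\rangle-2\langle H,\Phi H\rangle\}. \tag{A.4}
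$$

**Lemma A.3.**

*(i) $\mathcal E$ is a nonnegative quadratic form.*

*(ii) If $f$ is $K$-Lipschitz on the spectrum of $H$, then $\mathcal E(f(H))\le K^2\mathcal E(H)$.*

*(iii) If $F$ and $G$ are symmetric with operator norm at most one, then $\mathcal E(GF+FG)\le32\{\mathcal E(F)+\mathcal E(G)\}$.*

*Proof.* If $H=\sum_i\mu_iu_iu_i'$ is a spectral decomposition, then
$$
\mathcal E(H)=T^{-1}\sum_{i,j}(\mu_i-\mu_j)^2Q(u_i,u_j).
$$
This gives (i) and (ii). In particular, $\mathcal E^{1/2}$ is a seminorm. For (iii), write $GF+FG=\{(G+F)^2-(G-F)^2\}/2$. The square is 4-Lipschitz on $[-2,2]$, so
$$
\mathcal E^{1/2}(GF+FG)\le2\mathcal E^{1/2}(G+F)+2\mathcal E^{1/2}(G-F)\le4\mathcal E^{1/2}(F)+4\mathcal E^{1/2}(G).\qquad\square
$$

Let $\epsilon^2$ be the maximal MSE of $J^\Phi$ over the Gaussian members of $\mathbf P$. By Lemma A.2, $\epsilon^2\ge c/T$. We may assume that $\epsilon$ is below any fixed small constant, since otherwise there is nothing to prove. In Steps 2–5, $M$ and $n$ are arbitrary integers with $2\le M\le T/20$ and $1\le n\le M$.

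**Step 1: consequences of small bias.** Let $b(A,B)=T^{-1}\langle A,\Phi B-B\rangle$. This is the bias of $J^\Phi$ when $(\Sigma_x,\Sigma_e)=(A,B)$. For $A\in\mathbf A$, both $I/2$ and $I/2+A/(2\bar\gamma)$ are covariance matrices in $\mathbf A$. Bilinearity gives
$$
|b(A,B)|\le C\epsilon\qquad(A,B\in\mathbf A). \tag{A.5}
$$
Call a symmetric matrix *simple* if it satisfies (2.1) and has at most four jumps on each diagonal. A simple matrix is a sum of at most nine matrices that satisfy (2.1) and have at most one jump per diagonal. These belong to $\mathbf A$ in both cases, since $m\ge1$ and $\min(h,T)\le T\delta h^\alpha$. So (A.5) extends to simple matrices. Note also that
$$
\mathcal E(H)=b(H^2,I)+b(I,H^2)-2b(H,H). \tag{A.6}
$$

**Step 2: test matrices in the lag direction.** Let $S_j$ have entries $1/2$ where $|s-t|=j$ and zero elsewhere, and put $D_k=(S_{k-1}-S_{k+1})/2$. Let $\mathcal I$ be the interval that starts at $\lceil T/4\rceil$ and consists of $N=\lfloor T/(2n)\rfloor$ consecutive blocks of length $n$.

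We construct symmetric matrices $F_k$, $M<k\le2M$, with $\|F_k\|_{\rm op}\le1$, whose rows indexed by $\mathcal I$ agree with those of $D_k$, and such that
$$
M^{-1}\sum_{M<k\le2M}\mathcal E(F_k)\le C\epsilon M^r. \tag{A.7}
$$

Suppose first that $q>2$. Define the polynomial $f_k$ of degree $k+1$ by
$$
f_k(\cos\omega)=\sin\omega\,\sin k\omega=\tfrac12\{\cos(k-1)\omega-\cos(k+1)\omega\},
$$
and set $F_k=f_k(S_1)$. On $[-1,1]$ we have $|f_k|\le1$ and $|f_k'|\le2k$. A row of $F_k$ at distance more than $k+1$ from both ends of the sample is the same as for the doubly infinite matrix. It therefore agrees with the corresponding row of $D_k$. Both $S_1$ and $S_1^2$ are bounded multiples of simple matrices, so $\mathcal E(S_1)\le C\epsilon$ by (A.5)–(A.6). Lemma A.3(ii) gives (A.7).

Suppose next that $q<2$, and set $F_k=D_k$. For any signs $\xi_j$, the matrix $\gamma_{2M+1}\sum_{j=M}^{2M+1}\xi_jS_j$ lies in $\mathbf A$. Averaging (A.5) over independent signs gives
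$$
\Big|\sum_{j=M}^{2M+1}b(S_j,S_j)\Big|\le C\epsilon M^{q+1}.
$$
The matrix $S_j^2$ equals $S_{2j}/2$ plus a diagonal matrix with two jumps, so $\gamma_{2j}S_j^2$ is simple. Hence
$$
|b(S_j^2,I)|+|b(I,S_j^2)|\le C\epsilon M^{(q+1)/2}\le C\epsilon M^q .
$$
By (A.6), $\sum_{j=M}^{2M+1}\mathcal E(S_j)\le C\epsilon M^{q+1}$. The triangle inequality for $\mathcal E^{1/2}$ now gives (A.7).

**Step 3: test matrices in the time direction.** Let $g_t$ equal an independent random sign on each block of $\mathcal I$, and zero outside $\mathcal I$. Put $G=\operatorname{diag}(g)$. We claim that
$$
\mathbb E\,\mathcal E(G)\le C\epsilon\{1+(\delta n^\alpha)^{-1}\}. \tag{A.8}
$$
Since $G^2$ is simple, it suffices to bound $\mathbb Eb(G,G)$.

In case (G), the sequence $g$ has at most $N+1\le T/n$ jumps. Thus
$$
\sum_t(g_{t+h}-g_t)^2\le4T\min(1,h/n)\le4T(h/n)^\alpha .
$$
It follows that $\min(1,\delta n^\alpha)^{1/2}G\in\mathbf A$, and (A.5) applies.

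In case (B), write $G=\sum_jG_j$ by grouping the blocks into $\lceil N/m\rceil$ runs of at most $m$ consecutive blocks. Each $G_j$ is a sum of two members of $\mathbf A$: continue its last value to the end of the sample, then subtract that continuation. The $G_j$ are independent and centered, so
$$
|\mathbb Eb(G,G)|=\Big|\sum_j\mathbb Eb(G_j,G_j)\Big|\le C\epsilon\{1+T/(nm)\}.
$$
This proves (A.8).

**Step 4: combining the two directions.** Draw $k$ uniformly from $\{M+1,\dots,2M\}$, independently of $g$, and put $H=GF_k+F_kG$. Since $g$ vanishes outside $\mathcal I$,
$$
H_{st}=(g_s+g_t)(D_k)_{st}. \tag{A.9}
$$
By Lemma A.3(iii), (A.7) and (A.8), there is a constant $C_1$ such that
$$
\mathbb E\,\mathcal E(H)\le C_1\epsilon\{M^r+(\delta n^\alpha)^{-1}\}. \tag{A.10}
$$

We next bound $\mathbb EH^2$ from below. Fix $k$ and $u\in\mathbb R^T$. For $t$ with $t\pm1\in\mathcal I$, consider the row $s=t-k$. By (A.9),
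$$
(Hu)_s=\tfrac14(g_{t-1}u_{t-1}-g_{t+1}u_{t+1})+\text{terms linear in }g_s,\ g_{s-k-1},\ g_{s-k+1}.
$$
Because $t-1-s\ge M\ge n$, the two parts involve different blocks and are independent. The signs $g_{t-1}$ and $g_{t+1}$ are either identical or independent. In both cases
$$
\mathbb E_g(Hu)_s^2\ge\tfrac1{32}(u_{t-1}-u_{t+1})^2 .
$$
Define the symmetric matrix $\Lambda$ by $u'\Lambda u=\sum_{t:\,t\pm1\in\mathcal I}(u_{t-1}-u_{t+1})^2$. Summing over $t$ shows that $\mathbb EH^2-\Lambda/32$ is positive semi-definite.

The matrix $\Lambda$ is a bounded multiple of a simple matrix, and $\operatorname{tr}\Lambda=2(|\mathcal I|-2)\ge T/2$. Since $\Phi I$ is positive semi-definite, (A.5) gives
$$
T^{-1}\mathbb E\langle H^2,\Phi I\rangle\ge\frac{\langle\Lambda,\Phi I\rangle}{32T}\ge\frac{1/2-C\epsilon}{32}\ge\frac1{100}.
$$
The same bound holds with $\Phi^*I$. By (A.4),
$$
\mathbb E\,\mathcal E(H)\le1/100\quad\Longrightarrow\quad\mathbb E\langle H,\Phi H\rangle\ge T/200. \tag{A.11}
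$$

**Step 5: the variance.** Let $\widetilde H$ be an independent copy of $H$, with lag $\tilde k$. Apply the Cauchy–Schwarz inequality to $\Phi$ and the second-moment operator of $H$:
$$
\big(\mathbb E\langle H,\Phi H\rangle\big)^2\le\|\Phi\|_{\rm HS}^2\ \mathbb E\langle H,\widetilde H\rangle^2 .
$$
By (A.9), $\langle H,\widetilde H\rangle=0$ unless $k-\tilde k\in\{0,\pm2\}$. This event has probability at most $3/M$.

Given $k$ and $\tilde k$, the inner product is a bilinear form $\sum_{i,j}c_{ij}\xi_i\tilde\xi_j$ in the two sets of block signs. Each row of $D_k$ has at most four nonzero entries, so $\sum_j|c_{ij}|\le Cn$. The conditional second moment is therefore $\sum_{i,j}c_{ij}^2\le CNn^2\le CTn$. Hence $\mathbb E\langle H,\widetilde H\rangle^2\le CTn/M$.

Whenever the condition in (A.11) holds, we obtain $\|\Phi\|_{\rm HS}^2\ge cTM/n$. Lemma A.1 then gives
$$
T\epsilon^2\ge T\operatorname{Var}_{P_0}(J^\Phi)\ge cM/n. \tag{A.12}
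$$

**Step 6: choice of $M$ and $n$.** Let $\eta=1/(200C_1)$ and take
$$
M=\lfloor(\eta/\epsilon)^{1/r}\rfloor,\qquad n=\lceil\{\epsilon/(\eta\delta)\}^{1/\alpha}\rceil .
$$
Since $\epsilon$ is small and at least $cT^{-1/2}$, we have $2\le M\le T/20$ for large $T$. Also $M/n\ge c\psi(\epsilon)$.

If $n\le M$, the right side of (A.10) is at most $1/100$, so (A.12) holds. If $n>M$, the inequality $T\epsilon^2\ge cM/n$ follows from $T\epsilon^2\ge c$. In either case
$$
T\epsilon^2\ge c_1\max\{1,\psi(\epsilon)\}
$$
for some constant $c_1\in(0,1]$. Because $\psi$ is decreasing, $\epsilon/\sqrt{c_1}$ satisfies (2.6). Therefore $\epsilon^2\ge c_1\epsilon_T^2$. $\square$
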